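\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F_2}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{Two-layer hierarchical source coding with linear decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the rate-distortion region of two-layer successive refinement of a binary memoryless source when the fine distortion is Hamming and the second decoder is affine in the second message. For the symmetric source with Hamming distortion at both levels, it is optimal to leave some coordinates unrefined and describe the others again from scratch, so three ordinary polar codes attain any point of the region. For this source we also find the region when the decoders depend affinely on additive side information. The converse bounds hold for every block length and follow from a sharp moment inequality for affine subspaces of the Hamming space.
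\end{abstract}

\maketitle

\section{Introduction: Linear decoders and successive refinement}

A hierarchical source code sends two messages. The first one gives a coarse reproduction of the source, and the second one improves it. Koshelev \cite{Koshelev} and Equitz and Cover \cite{EC} found when both reproductions can lie on the rate-distortion curve, and Rimoldi \cite{Rimoldi} described all the achievable rates. Binary sources with Hamming distortion are the basic example in which the hierarchy costs nothing. Steinberg and Merhav \cite{SM} solved the version of the problem with degraded side information at the decoders.

Ye and Barg \cite{YB} constructed polar codes for both versions. Even for the symmetric binary source, their two layers differ in kind. The coarse decoder multiplies a vector by a matrix, as in the source code of Korada and Urbanke \cite{KU}. The refinement decoder first computes a positive fraction of its bits by successive cancellation, following Honda and Yamamoto \cite{HY}, and this step is nonlinear. This raises the question studied here: can the nonlinear step be avoided, and if not, what exactly can linear decoders achieve?

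The closest earlier results concern one layer. Linear decoders lose nothing for the symmetric source, as was shown by Goblick \cite{Goblick}, while they permit no lossless compression of a biased source \cite{MHMP}. For linear \emph{encoders}, Ancheta \cite{Ancheta} proved that time sharing is optimal for the symmetric source. Wu \cite{Wu} recently extended this to biased sources, answering a question of Massey \cite{Massey}. In our problem the encoders are unrestricted. In particular, the first message may exceed the rate-distortion function, and the excess may be used to select a convenient code and coset for the second message. A converse has to account for all such strategies.

In this paper we determine the achievable rates and distortions for every binary memoryless source, assuming that the fine distortion is Hamming and that the second decoder is affine in the second message (Theorem~\ref{thm:region}). No condition is placed on the way the decoders use the first message. For the symmetric source with Hamming distortion at both levels, the answer is that linear decoders cannot refine at all (Theorem~\ref{thm:sym}). An optimal scheme splits the coordinates into two parts. On one part the second decoder repeats the coarse reproduction, and on the other it discards that reproduction and receives a new one. For example, after an optimal description with distortion $0.11$, reaching distortion $0.05$ takes $0.214$ more bits per symbol in general, and $0.544$ bits with an affine decoder.

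These results rest on an inequality which says that, among all affine subspaces, a subcube maximizes a certain fractional moment (Theorem~\ref{thm:moment}). Its proof uses an induction that compares a code with its punctured and shortened versions. This method comes from Samorodnitsky's inequalities for norms of noisy functions \cite{Sam1,Sam2}, and Erez, Ordentlich, and Shamai \cite{EOS} applied it to the mutual information of linear codes. We apply it to two norms at once, with different noise levels and with exponents on opposite sides of $1$. The main point is that the two inductions can be run with the same weights.

Sect.~\ref{sect:prelim} collects notation and a scalar estimate, and Sect.~\ref{sect:moment} proves the moment inequality. Sections \ref{sect:SR} and \ref{sect:WZ} treat successive refinement without and with side information.

\section{Preliminaries on linear codes and noise}\label{sect:prelim}

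We write $|x|$ for the Hamming weight of $x\in\F^n$, $\log$ for the binary logarithm, and $h$ for the binary entropy function. The rate-distortion function of the symmetric source is
$$
r(\delta)=1-h(\delta),\qquad 0\le\delta\le 1/2 .
$$
It is strictly convex and strictly decreasing. Our constructions use the following known fact.

\begin{theorem}\label{thm:KU}{\rm\cite{Goblick,KU}}
Let $\delta\in[0,1/2]$ and $\epsilon>0$. For all large $N$ there is a linear code of length $N$ and dimension at most $N(r(\delta)+\epsilon)$ whose expected distance from a uniformly random vector is at most $N(\delta+\epsilon)$.
\end{theorem}

If $0<\delta<1/2$ and $N$ is a power of $2$, one can take a polar code with zero frozen bits \cite[Theorem 1 and Sect.~V]{KU}. Other lengths are obtained by direct sums and padding, and the cases $\delta=0,1/2$ are trivial.

Let $L(x)=\ln\cosh x$. For $0<x<y$ put
$$
K(x,y)=\frac{xL(y)-yL(x)}{(y-x)\ln 2}
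=\frac1{\ln2}\cdot\frac{\int_x^y (sL'(s)-L(s))\,s^{-2}\,ds}{\int_x^y s^{-2}\,ds}.
$$
The function $sL'(s)-L(s)$ increases from $0$ to $\ln 2$. Hence $0<K<1$, and $K$ is increasing in each argument. For $a>0$ and $|t|\le1$ define the even function
$$
G_a(t)=\ln\frac{(1+t)^a+(1-t)^a}{2}.
$$
It is nonnegative for $a>1$ and nonpositive for $a<1$, and
\begin{equation}\label{eq:G}
G_a(\tanh u)=L(au)-aL(u),\qquad G_a(1)=(a-1)\ln2 .
\end{equation}

The next lemma describes the effect of noise on $G_a$. Its case $a\ge2$ is the two-point form of the sharp Samorodnitsky inequality, see \cite{Sam2} for integer $a$ and \cite{AHO} for real $a$. We prove all the cases.

\begin{lemma}\label{lem:scalar}
Let $u>0$ and $\rho=\tanh u$. Then $G_a(\rho t)\le\tau G_a(t)$ for all $|t|\le 1$, where
$$
\tau=\begin{cases}
K(au,u)&\text{if }0<a<1\\
K(u,2u)&\text{if }1<a<2\\
K(u,au)&\text{if }a\ge2 .
\end{cases}
$$
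\end{lemma}

\begin{proof}
We may assume that $0<t\le1$. By \eqref{eq:G}, we have $\tau=G_a(\rho)/G_a(1)$ in the first and third cases, and $\tau=G_2(\rho)/G_2(1)=\log(1+\rho^2)$ in the second. Recall that a convex function $\varphi$ on $(-\infty,0]$ satisfies
\begin{equation}\label{eq:convex}
\varphi(s+s')+\varphi(0)\ge\varphi(s)+\varphi(s').
\end{equation}

Let $0<a<1$. We have $e^{G_a(t)}=1+\sum_{k\ge1}\binom a{2k}t^{2k}$ on $[0,1]$, and all these binomial coefficients are negative. Therefore $-G_a$ is a power series with nonnegative coefficients, and $\ln(-G_a(e^s))$ is convex in $s$. Now \eqref{eq:convex} gives $|G_a(\rho t)|\,|G_a(1)|\ge|G_a(\rho)|\,|G_a(t)|$. This is the claim because $G_a\le0$.

Let $1<a<2$. Now the binomial coefficients are positive, so
$$
G_a(\rho t)\le\ln\big(1-\rho^2+\rho^2e^{G_a(t)}\big).
$$
The function $\ln(1-\rho^2+\rho^2e^y)$ is convex and vanishes at $y=0$. For $0\le y\le\ln2$ it is therefore at most $y\log(1+\rho^2)$. It remains to note that $0\le G_a(t)\le\ln 2$.

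Let $a\ge2$ and $m=a-1$. Writing $t=e^s=\tanh x$, we compute
$$
\frac{a}{G_a'(t)}=t+\coth(mx),\qquad
\frac{d}{ds}\ln\coth(mx)=-\frac{m\sinh 2x}{\sinh 2mx}.
$$
The last expression is nondecreasing in $x$, because $m\ge1$ and $y\coth y$ is increasing. Thus $t$ and $\coth(mx)$ are log-convex in $s$, and so is their sum. It follows that $\chi(s)=e^sG_a'(e^s)$ is log-concave. Its integral $G_a(e^s)$ is also log-concave, since $G_a(e^s)/\chi(s)=\int_0^\infty\chi(s-y)/\chi(s)\,dy$ is nondecreasing. Applying \eqref{eq:convex} to $-\ln G_a(e^s)$, we obtain $G_a(\rho t)G_a(1)\le G_a(\rho)G_a(t)$.
\end{proof}

\section{A moment inequality for affine subspaces}\label{sect:moment}

Fix $\theta,\zeta\in(0,1)$. For a function $f:\F\to[0,\infty)$ define
\begin{equation}\label{eq:B}
B(f)=\max\Big\{f(0)+\zeta^\theta f(1),\ \ \zeta^\theta f(0)+f(1),\ \
\Big(\frac{1+\zeta}2\Big)^{\theta}\big(f(0)+f(1)\big)\Big\}.
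\end{equation}

\begin{theorem}\label{thm:moment}
For every nonempty affine subspace $A\subseteq\F^n$ and all $f_1,\dots,f_n:\F\to[0,\infty)$,
\begin{equation}\label{eq:moment}
\sum_{x\in\F^n}\Big(\prod_{i=1}^nf_i(x_i)\Big)
\Big(\frac1{|A|}\sum_{c\in A}\zeta^{|x+c|}\Big)^{\theta}\le\prod_{i=1}^nB(f_i).
\end{equation}
\end{theorem}

The three terms in \eqref{eq:B} are the values of the left-hand side for $n=1$ and $A=\{0\},\{1\},\F$. So for any $f_1,\dots,f_n$ some subcube attains equality.

To prove the theorem we introduce two quantities. For a linear code $C\subseteq\F^n$ and $u,a>0$ let
$$
g_{C,u}(x)=\frac1{|C|}\sum_{c\in C}\prod_{i=1}^n\big(1+(-1)^{x_i+c_i}\tanh u\big),
\qquad F_{a,u}(C)=\ln E\big[g_{C,u}^{\,a}\big].
$$
In this section $E$ denotes the average over uniformly distributed $x$. The function $g_{C,u}$ is the density of a random codeword observed through a binary symmetric channel. For the code of length $0$ we have $F_{a,u}=0$.

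Let $C'$ be the punctured code, obtained by deleting the last coordinate from all words of $C$. Let $C''$ be the shortened code, obtained by deleting it from the words with $c_n=0$.

\begin{lemma}\label{lem:step}
Let $\rho=\tanh u$. If the last coordinate vanishes on $C$, then
\begin{equation}\label{eq:step1}
F_{a,u}(C)=F_{a,u}(C')+G_a(\rho).
\end{equation}
Otherwise, for every $\tau\in[0,1]$ such that $G_a(\rho t)\le\tau G_a(t)$ for all $|t|\le1$,
\begin{equation}\label{eq:step2}
F_{a,u}(C)\le(1-\tau)F_{a,u}(C')+\tau F_{a,u}(C'').
\end{equation}
\end{lemma}

\begin{proof}
In the first case $g_{C,u}(x',x_n)=g_{C',u}(x')(1+(-1)^{x_n}\rho)$, which gives \eqref{eq:step1}.

In the second case the words with $c_n=0$ and with $c_n=1$ form two cosets of equal size. Delete the last coordinate, and let $g_0,g_1$ be the corresponding densities on $\F^{n-1}$. Then $g_0=g_{C'',u}$, the function $g_1$ is a translate of $g_0$, and $g=(g_0+g_1)/2$ equals $g_{C',u}$. Put $t=(g_0-g_1)/(2g)$. Then $|t|\le1$ and
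$$
g_0=g(1+t),\qquad g_1=g(1-t),\qquad
g_{C,u}(x',x_n)=g(x')\big(1+(-1)^{x_n}\rho\,t(x')\big).
$$
Let $\tilde E$ be the expectation under the distribution proportional to $g^a$. We have
$$
e^{F_{a,u}(C)-F_{a,u}(C')}=\tilde E\,e^{G_a(\rho t)}
\overset{(a)}\le\tilde E\,e^{\tau G_a(t)}
\overset{(b)}\le\big(\tilde E\,e^{G_a(t)}\big)^\tau
\overset{(c)}=e^{\tau(F_{a,u}(C'')-F_{a,u}(C'))}.
$$
Here (a) is the assumption on $\tau$, (b) is Jensen's inequality, and (c) holds because $Eg_0^a=Eg_1^a$.
\end{proof}

The next lemma is the case of Theorem~\ref{thm:moment} in which the first and the third terms of \eqref{eq:B} are equal.

\begin{lemma}\label{lem:critical}
For every $v>0$ there is a unique $u>0$ such that
\begin{equation}\label{eq:crit}
L(u+\theta v)=L(u)+\theta L(v).
\end{equation}
For this $u$, every linear code $C\subseteq \F^n$, and every $s\in\F^n$,
$$
E\big[g_{\{0\},u}(x)\,g_{C,v}(x+s)^\theta\big]\le1 .
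$$
\end{lemma}

\begin{proof}
As $u$ goes from $0$ to $\infty$, the difference $L(u+\theta v)-L(u)$ increases strictly from $L(\theta v)$ to $\theta v$. Since $L(\theta v)<\theta L(v)<\theta v$, equation \eqref{eq:crit} has a unique root.

Put $w=u+\theta v$. By \eqref{eq:crit},
$$
\frac{L(v)}v=\frac1{w-u}\int_u^w\tanh y\,dy
\ge\frac1{u+w}\int_0^{u+w}\tanh y\,dy=\frac{L(u+w)}{u+w}.
$$
The inequality holds because $\tanh$ is concave on $[0,\infty)$ and the two intervals have the same midpoint. Since $L(y)/y$ is strictly increasing, we conclude that
\begin{equation}\label{eq:gap}
v\ge u+w>\max(w,2u).
\end{equation}

Set $a=w/u>1$, $b=w/v<1$, and $\tau=K(w,v)$. By Lemma~\ref{lem:scalar}, this $\tau$ can be used in \eqref{eq:step2} for $F_{b,v}$. By \eqref{eq:gap} and the monotonicity of $K$ we have $K(u,\max(w,2u))\le\tau$. Since $G_a\ge0$, Lemma~\ref{lem:scalar} shows that the same $\tau$ can be used for $F_{a,u}$. Consider
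$$
\Lambda(C)=\frac uw\,F_{a,u}(C)+\frac{\theta v}w\,F_{b,v}(C).
$$
If the last coordinate does not vanish on $C$, then $\Lambda(C)\le(1-\tau)\Lambda(C')+\tau\Lambda(C'')$. If it does, then \eqref{eq:step1}, \eqref{eq:G}, and \eqref{eq:crit} give
$$
\Lambda(C)-\Lambda(C')=L(w)-L(u)-\theta L(v)=0 .
$$
By induction on the length, $\Lambda(C)\le0$ for all linear codes. Finally,
\begin{align*}
E\big[g_{\{0\},u}(x)\,g_{C,v}(x+s)^\theta\big]
&\overset{(a)}=E\big[g_{C,u}(x)\,g_{C,v}(x+s)^\theta\big]\\
&\overset{(b)}\le\big(E g_{C,u}^{\,a}\big)^{u/w}\big(E g_{C,v}^{\,b}\big)^{\theta v/w}
=e^{\Lambda(C)}\le1 .
\end{align*}
In (a) we average over translations by codewords, which leave $g_{C,v}$ unchanged. Step (b) is H\"older's inequality with the conjugate exponents $w/u$ and $w/(\theta v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Write $\zeta=e^{-2v}$, and let $u$ be given by \eqref{eq:crit}. We regard $f$ as the vector $(f(0),f(1))$. For $f=(e^y,e^{-y})$ the three terms in \eqref{eq:B} are $2e^{-\theta v}$ times
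$$
\cosh(y+\theta v),\qquad\cosh(y-\theta v),\qquad\cosh y\,(\cosh v)^\theta .
$$
The first is the largest for $y\ge u$, the second for $y\le-u$, and the third for $|y|\le u$. Thus $B$ is linear on each of the three cones spanned by consecutive vectors of the list
$$
(1,0),\qquad\Big(\frac{1+\rho}2,\frac{1-\rho}2\Big),\qquad
\Big(\frac{1-\rho}2,\frac{1+\rho}2\Big),\qquad(0,1),
$$
where $\rho=\tanh u$. The left-hand side of \eqref{eq:moment} is linear in each $f_i$, so we may assume that every $f_i$ belongs to this list.

If $f_i$ is $(1,0)$ or $(0,1)$, then $B(f_i)=1$ and only one value of $x_i$ contributes to the sum. Replacing the factor $\zeta^{|x_i+c_i|}$ by $1$ reduces the claim to the same claim for $A$ with coordinate $i$ deleted. So we may assume that there are no such coordinates.

Translating $x$ and $A$ by the same vector, we may then assume that all the $f_i$ equal the second vector of the list. Write $A=C+s$ with $C$ linear. Then $B(f_i)=((1+\zeta)/2)^\theta$ and
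$$
\prod_if_i(x_i)=2^{-n}g_{\{0\},u}(x),\qquad
\frac1{|A|}\sum_{c\in A}\zeta^{|x+c|}=\Big(\frac{1+\zeta}2\Big)^ng_{C,v}(x+s).
$$
Hence \eqref{eq:moment} follows from Lemma~\ref{lem:critical}.
\end{proof}

\section{Successive refinement with linear decoders}\label{sect:SR}

Let $X\sim P_X$ be a memoryless source on $\F$. The coarse reproduction takes values in a finite set $\cT$, with distortion $d_1:\F\times\cT\to[0,\infty)$. The fine reproduction is binary, with Hamming distortion.

\begin{definition}\label{def:scheme}
A scheme with \emph{affine refinement} consists of an arbitrary, possibly randomized, encoder $x^n\mapsto(m_1,m_2)\in[M_1]\times\F^k$, an arbitrary decoder $\psi_1:[M_1]\to\cT^n$, and a decoder
$$
\psi_2(m_1,m_2)=s(m_1)+m_2S(m_1).
$$
The vector $s(m_1)\in\F^n$ and the $k\times n$ matrix $S(m_1)$ are arbitrary functions of $m_1$. The scheme is \emph{linear} if, in addition, $\cT=\F$, the message $m_1$ is a binary vector, and $\psi_1,\psi_2$ are linear maps.

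The parameters of the scheme are the rates $R_1=\frac1n\log M_1$ and $R_2=R_1+\frac kn$, and the expected distortions per symbol $D_1,D_2$. A quadruple is \emph{achievable} by a class of schemes if for every $\epsilon>0$ the class contains a scheme whose parameters exceed its entries by at most $\epsilon$.
\end{definition}

We first recall the answer for unrestricted decoders.

\begin{theorem}{\rm\cite{Rimoldi}}
With an arbitrary $\psi_2$, the quadruple $(R_1,R_2,D_1,D_2)$ is achievable if and only if some $P_{TW|X}$ satisfies
$$
R_1\ge I(X;T),\quad R_2\ge I(X;TW),\quad D_1\ge Ed_1(X,T),\quad D_2\ge\Pr(W\ne X).
$$
\end{theorem}

\subsection{The rate region for affine refinement}
Consider the following construction. Take $\delta\in[0,1/2]$ and a test channel $P_{TU|X}$ with $T\in\cT$ and $U\in\{0,1,*\}$, and put $\pi=\Pr(U=*)$. The first message describes the sequences $t^n$ and $u^n$. The second decoder outputs $u_i$ wherever $u_i\ne*$. On the starred coordinates it outputs a word from a coset of a linear code designed for the symmetric source and distortion $\delta$. This construction is optimal.

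\begin{theorem}\label{thm:region}
The quadruple $(R_1,R_2,D_1,D_2)$ is achievable with affine refinement if and only if there are $P_{TU|X}$ and $\delta$ as above such that
\begin{equation}\label{eq:region}
\begin{aligned}
R_1&\ge I(X;TU), & D_1&\ge Ed_1(X,T),\\
R_2&\ge I(X;TU)+\pi r(\delta),\quad & D_2&\ge\Pr(U=X+1)+\pi\delta .
\end{aligned}
\end{equation}
The parameters of every scheme with affine refinement, of any block length, satisfy these conditions.
\end{theorem}

\begin{proof}
\emph{Achievability.} Fix $\epsilon>0$ and let $N=\lceil n(\pi+\epsilon)\rceil$. By the covering lemma \cite[Ch.~3]{EK}, for large $n$ there is a list of at most $2^{n(I(X;TU)+\epsilon)}$ pairs $(t^n,u^n)$, each with at most $N$ stars, with the following property. With probability at least $1-\epsilon$, the joint type of $X^n$ and some pair in the list is within $\epsilon$ of $P_{XTU}$. The message $m_1$ is the index of such a pair, or an arbitrary index if there is none.

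Let $\tilde X\in\F^N$ consist of the source bits in the starred positions, padded with zeros. Let $C$ be the code of Theorem~\ref{thm:KU}. Averaging over all shifts $s\in\F^N$ shows that for some $s$ the expected distance from $\tilde X$ to $C+s$ is at most $N(\delta+\epsilon)$. The message $m_2$ specifies the nearest word of $C+s$. The second decoder is affine in $m_2$, and the parameters exceed the right-hand sides of \eqref{eq:region} by $O(\epsilon)$.

\emph{Converse.} Let $\cR$ be the set of quadruples described by \eqref{eq:region}. It is the sum of a compact set and the nonnegative orthant. It is convex, because $I(X;TU)$ is convex in the test channel and $\pi r(\delta)$ is convex in $(\pi,\pi\delta)$. A point outside $\cR$ is therefore strictly separated from it by a linear functional with nonnegative weights, and by compactness the weights can be made positive. So it suffices to prove that for $\theta\in(0,1)$ and $\mu,\nu>0$, the value of
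\begin{equation}\label{eq:lagr}
(1-\theta)R_1+\theta R_2+\mu D_1+\nu D_2
\end{equation}
for any scheme is at least its minimum over $\cR$.

For $\lambda>0$ put
\begin{equation}\label{eq:e}
\eta(\lambda)=\min_{\delta\in[0,1/2]}\{r(\delta)+\lambda\delta\}=-\log\frac{1+2^{-\lambda}}2 ,
\end{equation}
and define the cost
$$
\ell(x;t,u)=\mu d_1(x,t)+
\begin{cases}\nu\,\mathbf 1[u\ne x]&\text{if }u\in\{0,1\}\\
\theta\eta(\nu/\theta)&\text{if }u=* .\end{cases}
$$
We use the standard dual form of the rate-distortion problem \cite{Csiszar}. For a distribution $Q$ on $\cT\times\{0,1,*\}$ let $j(x)=-\log\sum_{t,u}Q(t,u)2^{-\ell(x;t,u)}$, and choose $Q$ to minimize $Ej(X)$. Differentiating in the direction of a point mass gives
\begin{equation}\label{eq:kkt}
E\,2^{j(X)-\ell(X;t,u)}\le1\quad\text{for all }t,u .
\end{equation}
The test channel $P(t,u|x)=Q(t,u)2^{j(x)-\ell(x;t,u)}$ satisfies
$$
I(X;TU)+E\ell(X;T,U)\le Ej(X).
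$$
Together with the minimizer $\delta$ in \eqref{eq:e} for $\lambda=\nu/\theta$, it defines a point of $\cR$ at which \eqref{eq:lagr} is at most $Ej(X)$.

Now consider any scheme with affine refinement, and let $T^n,W^n$ be its outputs. Put $\zeta=2^{-\nu/\theta}$. For $m\in[M_1]$ let $A_m$ be the image of $\psi_2(m,\cdot)$, which is an affine subspace of size at most $2^k$. Let
$$
f_{m,i}(x)=P_X(x)\,2^{j(x)-\mu d_1(x,\psi_1(m)_i)} .
$$
The three terms of $B(f_{m,i})$ are the left-hand sides of \eqref{eq:kkt} for $t=\psi_1(m)_i$ and $u=0,1,*$. Hence $B(f_{m,i})\le1$. We obtain
\begin{align*}
2^{n(Ej(X)-\mu D_1-\nu D_2)-\theta k}
&\overset{(a)}\le E\Big[2^{\sum_i(j(X_i)-\mu d_1(X_i,T_i))}
   \big(2^{-k}\zeta^{|X^n+W^n|}\big)^\theta\Big]\\
&\overset{(b)}\le\sum_{m\in[M_1]}\sum_{x\in\F^n}\Big(\prod_if_{m,i}(x_i)\Big)
   \Big(\frac1{|A_m|}\sum_{c\in A_m}\zeta^{|x+c|}\Big)^\theta\\
&\overset{(c)}\le M_1 .
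\end{align*}
Step (a) is Jensen's inequality. In (b) we use $W^n\in A_{m_1}$ and $|A_{m_1}|\le2^k$, and bound $\Pr(m_1=m\,|\,X^n=x)$ by $1$. Step (c) is Theorem~\ref{thm:moment}. Taking logarithms, we see that the value of \eqref{eq:lagr} for the scheme is at least $Ej(X)$.
\end{proof}

\subsection{Hamming distortion at both levels}
From now on $\cT=\F$ and $d_1$ is the Hamming distortion. For the symmetric source there is a simple linear scheme. Encode a fraction $\alpha$ of the coordinates with distortion $\delta_0$, and let both decoders use this description. Encode the remaining coordinates twice, by separate codes, with distortion $\delta_1$ for the first decoder and $\delta_2$ for the second.

\begin{theorem}\label{thm:sym}
For the symmetric binary source with Hamming distortion at both levels, the following are equivalent:

1) $(R_1,R_2,D_1,D_2)$ is achievable by linear schemes;

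2) it is achievable with affine refinement;

3) there are $\alpha\in[0,1]$ and $\delta_0,\delta_1,\delta_2\in[0,1/2]$ such that
\begin{equation}\label{eq:sym}
\begin{aligned}
R_1&\ge\alpha r(\delta_0)+(1-\alpha)r(\delta_1), & D_1&\ge\alpha\delta_0+(1-\alpha)\delta_1,\\
R_2&\ge\alpha r(\delta_0)+(1-\alpha)\big(r(\delta_1)+r(\delta_2)\big),\ \ &
D_2&\ge\alpha\delta_0+(1-\alpha)\delta_2 .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
The scheme just described, with three codes from Theorem~\ref{thm:KU}, shows that 3) implies 1). Clearly 1) implies 2). Assume 2), take $T,U,\delta$ from Theorem~\ref{thm:region}, and define the random variable
\begin{equation}\label{eq:xi}
\xi=\min_{x\in\F}P_{X|TU}(x|T,U).
\end{equation}
Given $(T,U)$, any guess of $X$ is wrong with probability at least $\xi$. Also $I(X;TU)=Er(\xi)$. Put
$$
\alpha=1-\pi,\qquad\delta_0=E[\xi\,|\,U\ne*],\qquad
\delta_1=E[\xi\,|\,U=*],\qquad\delta_2=\delta,
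$$
with an arbitrary choice when the conditioning event has probability zero. Then \eqref{eq:sym} follows from \eqref{eq:region} and the convexity of $r$.
\end{proof}

We can now compute the loss at one level when the other level is optimal.

\begin{corollary}\label{cor}
Let $P_X(1)=p\le1/2$ and $0\le D_2<D_1<p$, and let $R(D)=h(p)-h(D)$. Consider schemes with affine refinement and Hamming distortion at both levels.

{\rm(i)} Let $\delta^*\in(0,D_1)$ be the root of $1+D_1\log\delta+(1-D_1)\log(1-\delta)=0$. If $R_1=R(D_1)$, then the least achievable value of $R_2-R_1$ is
$$
\begin{cases}
r(D_2)&\text{if }D_2\le\delta^*\\[2pt]
(D_1-D_2)\log\frac{1-\delta^*}{\delta^*}&\text{if }D_2>\delta^* .
\end{cases}
$$
This value is strictly greater than $R(D_2)-R(D_1)$.

{\rm(ii)} If $p=1/2$ and $R_2=R(D_2)$, then the least achievable value of $R_1$ is
$$
R(D_2)\,\frac{1-2D_1}{1-2D_2}.
$$
\end{corollary}

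\begin{proof}
(i) Let $T,U,\delta$ satisfy \eqref{eq:region}, and define $\xi$ by \eqref{eq:xi}. Then $E\xi\le D_1$ and $Eh(\xi)=H(X|TU)\ge h(D_1)$. Since $h$ is strictly concave and increasing on $[0,1/2]$, we get $\xi=D_1$ almost surely. Therefore
$$
R_2-R_1\ge\pi r(\delta),\qquad D_2\ge(1-\pi)D_1+\pi\delta .
$$
Conversely, these bounds are attained for any $\pi$ and $\delta$. Take an optimal $T$ for distortion $D_1$, and obtain $U$ by replacing $T$ with $*$ independently with probability $\pi$.

The constraint forces $\delta\le D_2$, and the best choice of $\pi$ is $(D_1-D_2)/(D_1-\delta)$. The derivative of $r(\delta)/(D_1-\delta)$ has the sign of $1+D_1\log\delta+(1-D_1)\log(1-\delta)$. This expression increases on $(0,D_1)$ from $-\infty$ to $r(D_1)>0$. So the minimum is at $\delta=\min(\delta^*,D_2)$. Since $r(\delta^*)/(D_1-\delta^*)=-r'(\delta^*)$, we get the stated formula. Finally, $\pi>0$ and the concavity of $h$ give
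$$
\pi r(\delta)>\pi\big(h(D_1)-h(\delta)\big)\ge h(D_1)-h(D_2).
$$

(ii) By \eqref{eq:sym} and convexity, $R_2\ge r(D_2)+(1-\alpha)r(\delta_1)$. If $R_2=r(D_2)$, then $\delta_1=1/2$ unless $\alpha=1$. By strict convexity and monotonicity of $r$, we also have $\delta_0=D_2$ unless $\alpha=0$. Thus $R_1\ge\alpha r(D_2)$ and $D_1\ge\alpha D_2+(1-\alpha)/2$, which gives the lower bound. It is attained by $\delta_0=\delta_2=D_2$, $\delta_1=1/2$, and $\alpha=(1-2D_1)/(1-2D_2)$.
\end{proof}

\noindent\emph{Remark 1:} By part (i), the nonlinear step in the refinement decoder of \cite{YB} is necessary for every binary source with Hamming distortions $0\le D_2<D_1<p$. The bits computed in that step cannot be replaced by affine functions of the refinement message, even if these functions depend on the entire first message.

\vspace*{.1in}\noindent\emph{Remark 2:} The case $D_2=0$ of part (ii) contains Ancheta's bound $R\ge1-2D$ for linear encoders of the symmetric source \cite{Ancheta}. Indeed, let $m_1$ be the output of a linear encoder of rank $nR$. The source sequences with a given $m_1$ form an affine subspace of dimension $n(1-R)$. Hence an affine refinement recovers the source exactly at total rate $1$.

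\vspace*{.1in}\noindent\emph{Remark 3:} Any two layers of a multilayer scheme with linear decoders form a two-layer linear scheme, so the above bounds apply to every pair of layers. In particular, suppose that such a scheme for the symmetric source attains the rate-distortion function at its last layer. Then no earlier layer does better than time sharing between that point and rate zero.

\section{Linear decoders for successive refinement with side information}\label{sect:WZ}

We turn to the distributed problem of \cite{WZ,SM}, with a symmetric source and Hamming distortion at both levels. The first decoder observes $Z^n$ and the second observes $Y^n$, where the triples $(X_i,Z_i,Y_i)$ are independent copies of
$$
(X,\ X+N_1,\ X+N_2).
$$
The pair $(N_1,N_2)$ is independent of $X$, and $\Pr(N_l=1)=p_l\le1/2$ for $l=1,2$. The encoder observes only $X^n$. We do not assume that the side information is degraded.

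Modify Definition~\ref{def:scheme} by taking decoders of the form
\begin{equation}\label{eq:wzdec}
\begin{aligned}
\psi_1(m_1,z^n)&=s_1(m_1)+z^nV_1(m_1)\\
\psi_2(m_1,m_2,y^n)&=s_2(m_1)+m_2S(m_1)+y^nV_2(m_1).
\end{aligned}
\end{equation}
The vectors and matrices are again arbitrary functions of $m_1$, so all linear decoders are included.

The linear scheme of Theorem~\ref{thm:sym} adapts to this setting. On each group of coordinates, a decoder outputs its side information whenever that is more accurate than its description. Writing $\wedge$ for the minimum, we obtain the points
\begin{gather}
\big(r(\delta),\ r(\delta),\ \delta\wedge p_1,\ \delta\wedge p_2\big)\label{eq:pt1}\\
\big(r(\delta_1),\ r(\delta_1)+r(\delta_2),\ \delta_1\wedge p_1,\ \delta_2\wedge p_2\big)\label{eq:pt2}
\end{gather}
for all $\delta,\delta_1,\delta_2\in[0,1/2]$.

\begin{theorem}\label{thm:WZ}
In the above setting, $(R_1,R_2,D_1,D_2)$ is achievable with decoders of the form \eqref{eq:wzdec} if and only if it is coordinatewise at least some convex combination of the points \eqref{eq:pt1} and \eqref{eq:pt2}. Every such quadruple is achievable with linear decoders.
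\end{theorem}

\begin{proof}
Achievability follows from Theorem~\ref{thm:KU} and time sharing. For the converse, fix $\theta\in(0,1)$ and $\mu,\nu>0$, and let $\Gamma$ be the minimum of \eqref{eq:lagr} over the points \eqref{eq:pt1} and \eqref{eq:pt2}. These points form a compact set. By the separation argument used for Theorem~\ref{thm:region}, it suffices to show that \eqref{eq:lagr} is at least $\Gamma$ for every scheme.

Let $T^n,W^n$ be the outputs of the decoders, and let $J_l=J_l(m_1)$ be the set of indices of the zero columns of $V_l(m_1)$. Condition on $X^n$ and on both messages. For $i\notin J_l$, the $i$th output of decoder $l$ is a constant plus a nonempty sum of independent noise bits. It is therefore wrong with probability at least $p_l$. Hence $nD_l\ge E\Delta_l$, where
$$
\Delta_1=p_1|J_1^c|+|X_{J_1}+T_{J_1}|,\qquad
\Delta_2=p_2|J_2^c|+|X_{J_2}+W_{J_2}| .
$$

Fix a value $m$ of the first message. On the event $m_1=m$ we have $T_i=s_1(m)_i$ for $i\in J_1$, and $W_{J_2}$ lies in a fixed affine subspace $A\subseteq\F^{J_2}$ of size at most $2^k$. Put $\zeta=2^{-\nu/\theta}$ and
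$$
f_i(x)=\begin{cases}
\frac12\,2^{-\mu\mathbf 1[x\ne s_1(m)_i]}&\text{if }i\in J_1\\[2pt]
\frac12\,2^{-\mu p_1}&\text{if }i\notin J_1 .
\end{cases}
$$
Applying Theorem~\ref{thm:moment} to the coordinates in $J_2$, we obtain
\begin{align*}
E\big[\mathbf 1[m_1=m]\,2^{-\mu\Delta_1-\nu\Delta_2-\theta k}\big]
&\le2^{-\nu p_2|J_2^c|}\sum_{x\in\F^n}\Big(\prod_if_i(x_i)\Big)
\Big(\frac1{|A|}\sum_{c\in A}\zeta^{|x_{J_2}+c|}\Big)^\theta\\
&\le\prod_{i\in J_2}B(f_i)\prod_{i\notin J_2}2^{-\nu p_2}\big(f_i(0)+f_i(1)\big).
\end{align*}
Denote the $i$th factor by $2^{-\gamma_i}$. With $\eta$ as in \eqref{eq:e}, we have
$$
\gamma_i=\begin{cases}
\min\{\eta(\mu+\nu),\ \eta(\mu)+\theta\eta(\nu/\theta)\}&\text{if }i\in J_1\cap J_2\\
\eta(\mu)+\nu p_2&\text{if }i\in J_1\setminus J_2\\
\mu p_1+\min\{\eta(\nu),\ \theta\eta(\nu/\theta)\}&\text{if }i\in J_2\setminus J_1\\
\mu p_1+\nu p_2&\text{otherwise.}
\end{cases}
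$$
In the first line we used $2^{-\mu}+2^{-\nu}\le1+2^{-\mu-\nu}$.

At the point \eqref{eq:pt1}, the functional \eqref{eq:lagr} equals $r(\delta)+\mu(\delta\wedge p_1)+\nu(\delta\wedge p_2)$. So $\Gamma$ is at most each of
$$
\eta(\mu+\nu),\qquad\eta(\mu)+\nu p_2,\qquad\mu p_1+\eta(\nu),\qquad\mu p_1+\nu p_2 .
$$
At the point \eqref{eq:pt2} it equals $r(\delta_1)+\mu(\delta_1\wedge p_1)+\theta r(\delta_2)+\nu(\delta_2\wedge p_2)$. So $\Gamma$ is also at most $\min\{\eta(\mu),\mu p_1\}+\theta\eta(\nu/\theta)$. Thus $\gamma_i\ge\Gamma$ for all $i$.

Summing over $m$ and using Jensen's inequality, we get
$$
2^{-n\mu D_1-n\nu D_2-\theta k}\le M_1\,2^{-n\Gamma}.
$$
This says that \eqref{eq:lagr} is at least $\Gamma$, as required.
\end{proof}

We have not determined the exact region for three or more layers, for nonbinary reproduction at the fine level, or for a biased source when both decoders must be linear. In the last case Theorem~\ref{thm:region} gives only an outer bound, because its construction uses the first message nonlinearly.

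\begin{thebibliography}{99}

\bibitem{AHO} O.~S. Abawonse, J. Haz{\l}a, and R. O'Donnell, ``Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes,'' preprint, 2025.

\bibitem{Ancheta} T.~C. Ancheta, Jr., ``Bounds and techniques for linear source coding'' (thesis abstract), \emph{IEEE Trans. Inform. Theory}, vol.~24, no.~2, 1978.

\bibitem{Csiszar} I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, pp.~57--71, 1974.

\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{EC} W.~H.~R. Equitz and T.~M. Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inform. Theory}, vol.~37, no.~2, pp.~269--275, 1991.

\bibitem{EOS} U. Erez, O. Ordentlich, and S. Shamai, ``Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining,'' arXiv:2401.14710, 2024.

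\bibitem{Goblick} T.~J. Goblick, Jr., ``Coding for a discrete information source with a distortion measure,'' Ph.D. dissertation, MIT, 1962.

\bibitem{HY} J. Honda and H. Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, no.~12, pp.~7829--7838, 2013.

\bibitem{KU} S.~B. Korada and R. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, no.~4, pp.~1751--1768, 2010. Numbering follows arXiv:0903.0307.

\bibitem{Koshelev} V.~N. Koshelev, ``Hierarchical coding of discrete sources,'' \emph{Probl. Peredachi Inform.}, vol.~16, no.~3, pp.~31--49, 1980.

\bibitem{MHMP} A. Makhdoumi, S.-L. Huang, M. M\'edard, and Y. Polyanskiy, ``On locally decodable source coding,'' arXiv:1308.5239, 2013.

\bibitem{Massey} J.~L. Massey, ``Joint source and channel coding,'' Report ESL-P-773, MIT, 1977.

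\bibitem{Rimoldi} B. Rimoldi, ``Successive refinement of information: Characterization of the achievable rates,'' \emph{IEEE Trans. Inform. Theory}, vol.~40, no.~1, pp.~253--259, 1994.

\bibitem{Sam1} A. Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,'' \emph{IEEE Trans. Inform. Theory}, vol.~66, no.~2, pp.~742--748, 2020.

\bibitem{Sam2} A. Samorodnitsky, ``An improved bound on $\ell_q$ norms of noisy functions,'' preprint, 2020.

\bibitem{SM} Y. Steinberg and N. Merhav, ``On successive refinement for the Wyner-Ziv problem,'' \emph{IEEE Trans. Inform. Theory}, vol.~50, no.~8, pp.~1636--1654, 2004.

\bibitem{Wu} Y. Wu, ``Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey,'' arXiv:2608.22837, 2026.

\bibitem{WZ} A.~D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inform. Theory}, vol.~22, no.~1, pp.~1--10, 1976.

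\bibitem{YB} M. Ye and A. Barg, ``Polar codes for distributed hierarchical source coding,'' arXiv:1404.5501, 2014.

\end{thebibliography}
\end{document}
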